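# When the Bayesian Bootstrap Simulates an Empirical Process: A Criterion beyond Donsker Classes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $\mathscr F$ be a countable class of possibly unbounded functions. The class and the law of the i.i.d. sample may change with $n$. We assume only that the partial sums satisfy a moment-growth bound at a scale $a_n$. We prove that the conditional law of the Bayesian bootstrap process approaches the law of the empirical process, in probability and in the bounded Lipschitz metric of the uniform norm, if and only if Talagrand's $\gamma_1$ functional of the absolutely convex hull of $\mathscr F$, centered and measured in the sample sup-norm, is $o_P(a_n)$. No limit law is assumed. The same criterion governs Efron's bootstrap and multiplier bootstraps with all moments. For $p$ independent signs, $2\le p\le 2^n$, the whole process is simulated correctly at the scale $\sqrt{n\log p}$ exactly when $p\le n^{1+o(1)}$.

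**Keywords:** Bayesian bootstrap; empirical process; generic chaining; necessary and sufficient condition

## 1 Introduction

Let $X_1,\dots,X_n$ be i.i.d. with law $P$. Efron [1] estimated sampling distributions by resampling, and Rubin [2] replaced the resampling counts by Dirichlet weights. Lo [3] justified Rubin's method for the distribution function. Zhang and Lin [4] treated unbounded classes with polynomial discrimination and concluded that the Bayesian bootstrapped empirical process (BBEP) can be used to simulate the empirical process. For a fixed class, Giné and Zinn [5] showed that Efron's bootstrap process has a tight Gaussian limit exactly when the class is Donsker. Præstgaard and Wellner [6] proved sufficiency for exchangeable weights.

Simulation, however, does not require a limit. It requires only that two laws be close, and it is most useful when no limit is available. For a single linear statistic Mammen [7] settled this problem: the bootstrap works if and only if the normal approximation does. For non-Donsker classes, Chernozhukov et al. [8] and Giessing [9] give sufficient conditions for bootstrapping the supremum. Cattaneo et al. [10] couple the entire process. For $p$ bounded coordinates their Theorem 3.3 makes the coupling error negligible against $\sqrt{n\log p}$ when $p=o(\sqrt n)$.

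This leaves the question of exactly which classes allow the BBEP to simulate the entire empirical process. We know of no published answer. We give one under a moment-growth condition, with no restriction on the geometry of the class. The criterion is a random entropy condition that depends only on the data and the chosen scale.

We use Talagrand's theorems on Gaussian and exponential processes [11, 12]. The multiplier inequality and the truncation of chaining links are classical devices [11, 13]. Comparing sums through conditionally Gaussian increments follows Eldan et al. [14]. Chaining gives estimates only up to constant factors, whereas we need closeness for every Lipschitz functional, convex or not. The main new step, Lemma 1, obtains this from the symmetry of Hessians. Its construction wraps coordinates around circles, in the spirit of Talagrand's chopping maps [11], and then uses entropy-penalized least squares (cf. Koltchinskii [15]).

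Section 2 states the criterion and two sharp thresholds that follow from it. Section 3 contains the lemmas and the proofs.

## 2 Main results

For each $n$, let $\boldsymbol X=(X_1,X_2,\dots)$ be i.i.d. with law $P$ on a measurable space, let $\mathscr F$ be a class of functions on that space, and let $a_n>0$. The space, $P$ and $\mathscr F$ may depend on $n$. Write $P_n$ for the empirical measure, $\|U\|=\sup_{\mathscr F}|Uf|$, and
$$t_if=(f(X_i)-Pf)/a_n,\qquad G_n=\sum_{i\le n}t_i .$$

**Definition 1** A *multiplier* is a random variable with mean 0, variance 1 and all moments, whose law does not depend on $n$. Weights $w_{n1},\dots,w_{nn}$, independent of $\boldsymbol X$ and summing to zero, are *regular* if they can be coupled with i.i.d. multipliers $\xi_i$ so that $\max_iE|w_{ni}-\xi_i|^q\to0$ for every $q\ge1$. The bootstrap process is
$$D_nf=a_n^{-1}\sum_{i\le n}w_{ni}f(X_i).$$

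The BBEP has $w_{ni}=y_i/\bar y-1$ with standard exponential $y_i$. These weights are regular, with $\xi_i=y_i-1$, and $a_n=\sqrt n$ gives the process of [4]. The weights $\xi_i-\bar\xi$ are also regular. So are Efron's centered counts, as one sees by taking a Poisson($n$) number of draws.

**Condition 1** $\mathscr F$ is a countable class of $P$-integrable functions.

**Condition 2** There are constants $r>1$, $\beta>0$ and $C_0$, independent of $n$, such that
$$\Big(E\Big\|\sum_{i\le m}t_i\Big\|^r\Big)^{1/r}\le C_0(m/n)^\beta,\qquad 1\le m\le n .$$

Condition 2 fixes the scale. It holds for a fixed Donsker class with $a_n=\sqrt n$ and any $r\in(1,2)$ [16, Section 2.3]. For any class with an envelope in $L^r(P)$, it holds when $a_n/\sqrt n$ is the maximum over $m\le n$ of the $L^r$ norms of $\sqrt m\|P_m-P\|$.

For random bounded functions $U,V$ on a countable set, put
$$W(U,V)=\sup_\varphi|E\varphi(U)-E\varphi(V)|,$$
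where $\varphi$ is 1-Lipschitz for the uniform norm and depends on finitely many coordinates. Define $d_{BL}$ in the same way, with $|\varphi|\le1$ in addition. The restriction to finitely many coordinates serves only measurability: by Kantorovich duality and tightness in the product topology, $W(U,V)$ is the least value of $E\|U-V\|$ over all couplings. We write $U|\boldsymbol X$ when the conditional law is meant.

For $T\subset\mathbf R^N$, Talagrand's functionals are
$$\gamma_2(T)=\inf\sup_{t\in T}\sum_{k\ge0}2^{k/2}\operatorname{diam}_2A_k(t),\qquad \gamma_1(T)=\inf\sup_{t\in T}\sum_{k\ge0}2^{k}\operatorname{diam}_\infty A_k(t).$$
The infima run over increasing sequences of partitions $\mathscr A_k$ of $T$ with $\mathscr A_0=\{T\}$ and $|\mathscr A_k|\le2^{2^k}$, and $A_k(t)$ is the cell containing $t$. If $N(u,T)$ is the covering number in $\ell_\infty$, then [11]
$$c\sup_{u>0}u\log N(u,T)\le\gamma_1(T)\le C\int_0^\infty\log N(u,T)\,du. \tag{1}$$
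Our criterion involves
$$\Gamma_n=\gamma_1\Big(\operatorname{conv}\big\{\pm(f(X_i)-P_nf)_{i\le n}:f\in\mathscr F\big\}\Big).$$

**Theorem 1** Assume Conditions 1 and 2, and let the weights be regular, for example those of the BBEP. The following are equivalent, all limits being in (outer) probability.

1) $\Gamma_n/a_n\to0$.

2) $d_{BL}(D_n|\boldsymbol X,\ G_n)\to0$.

3) $d_{BL}(D_n|\boldsymbol X,\ D_n'|\boldsymbol X')\to0$, where $D_n'$ is computed from an independent sample $\boldsymbol X'$.

When they hold, $EW(D_n|\boldsymbol X,G_n)\to0$, and there are centered Gaussian processes $B_n$ with $W(G_n,B_n)\to0$.

Since 1) does not involve the weights, all regular bootstraps succeed or fail together. For one function, 1) is the negligibility condition $\max_i|f(X_i)-P_nf|=o_P(a_n)$. The convergence is in probability, whereas that of [4] is almost sure. Errors are measured at the scale $a_n$, and nothing is claimed about smaller fluctuations.

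**Theorem 2** Let the weights be regular.

1) Let $P$ be uniform on $\{-1,1\}^p$ with $2\le p=p_n\le2^n$, let $\mathscr F$ consist of the coordinates, and let $a_n=\sqrt{n\log p}$. The statements of Theorem 1 hold if and only if $\limsup\log p/\log n\le1$.

2) Fix $d$. Let $P$ be uniform on $[0,1]^d$, and let $\mathscr F$ be a countable uniformly dense subset of the 1-Lipschitz functions vanishing at 0. Let $a_n$ be $\sqrt n$, $\sqrt{n\log(n+1)}$ or $n^{1-1/d}$ according as $d=1$, $d=2$ or $d\ge3$. The statements of Theorem 1 hold if and only if $d\le2$.

In part 1), $p/n$ may tend to infinity. The bootstrap law then lives on a subspace of dimension $o(p)$, yet it simulates all $p$ independent coordinates with uniformly negligible error.

## 3 Proofs of the main results and lemmas

Constants $C,c$ are universal in Lemmas 1, 2, 5 and 6. Elsewhere they may depend on Condition 2 and on $d$. Products of vectors are coordinatewise. We write $g,g'$ for independent standard Gaussian vectors, $g_J=g1_J$, and $[n]=\{1,\dots,n\}$. A *$\lambda$-sample* contains each index independently with probability $\lambda$.

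We use the following known facts.

**(a)** [11] Up to universal factors, $\gamma_1$ and $\gamma_2$ are unchanged if $\operatorname{diam}A_k(t)$ is replaced by the distance from $t$ to a set $T_k\subset\mathbf R^N$, where $|T_0|=1$ and $|T_k|\le2^{2^k}$. Hence, up to such factors, they are monotone, unaffected by closure, and subadditive under Minkowski sums.

**(b)** [11, 12] $E\sup_T\langle g,t\rangle$ is of order $\gamma_2(T)$. Moreover $\gamma_1(T)\le CE\sup_T\langle Y,t\rangle$ if the $Y_i$ are independent with density $e^{-|y|}/2$.

**(c)** (Sudakov–Fernique inequality [17].) If centered Gaussian processes satisfy $E(U_s-U_t)^2\le E(V_s-V_t)^2$ for all $s,t$, then $E\sup(U-b)\le E\sup(V-b)$ for every bounded function $b$.

Let $T\ni0$ be countable and bounded. Given partitions as above, choose a point in each cell, choosing 0 whenever possible, and let $\pi_k(t)$ be the point of $A_k(t)$. The *links* $u_k=\pi_k-\pi_{k-1}$, $k\ge1$, take at most $2^{2^k}$ values. Intersecting two nearly optimal sequences of partitions, we can arrange that
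$$t=\sum_ku_k(t),\qquad\sum_k2^{k/2}|u_k(t)|_2\le C\gamma_2(T),\qquad\sum_k2^k|u_k(t)|_\infty\le C\gamma_1(T). \tag{2}$$

The union bound will be used in the following form.

**(d)** Suppose that for each $k\ge1$ we have at most $2^{2^{k+2}}$ variables $V$, each satisfying $\Pr\{|V|>C(\sqrt v\,a_V+v\,b_V)\}\le2e^{-v}$ for all $v>0$. Then there is a variable $\Lambda\ge1$ with $E\Lambda^2\le C$ such that $|V|\le\Lambda(2^{k/2}a_V+2^kb_V)$ for all of them.

**Lemma 1** Let $L=-L\subset\mathbf R^N$ be compact and convex, with $\gamma_2(L)\le1$ and $\gamma_1(L)\le\delta$, where $0<\delta\le1$. Let $S$ be a diagonal matrix of i.i.d. signs and $x,x'$ standard Gaussian vectors, all independent. For each value of $S$, let $\varphi_S$ be a smooth function whose gradient takes values in $L$. Then
$$E\langle Sx,\nabla\varphi_S(x+x')\rangle\le C\delta^{1/6}.$$

**Proof** Put $f=\nabla\varphi_S(Sx+x')$ and $m(x)=E(f\mid x)$. The map $m$ is smooth with bounded derivatives, and $m(x)\in L$ by convexity. Substituting $Sx$ for $x$ and integrating by parts shows that the quantity to be bounded is
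$$E\langle x,m(x)\rangle=E\operatorname{tr}\nabla m(x).$$
Step 1 bounds $\operatorname{tr}(M\nabla m)$ for matrices $M$ with short rows. Steps 2 and 3 replace the identity matrix by such an $M$, at the cost of the divergence of a small vector field.

*Step 1.* Take a finite $\delta N^{-1/2}$-net of $L$ in $\ell_2$ that contains 0, with links as in (2). For $f\in L$, let $u_k(f)$ be the links of a nearest net point, chosen measurably. Define
$$h(f)=\sum_k2^{k/2}\frac{u_k(f)^2}{|u_k(f)|_2},\qquad \bar h(x)=E(h(f)\mid x),$$
omitting zero links. The $k$th summand takes at most $2^{2^k}$ values and has $\ell_2$ norm at most $2^{k/2}|u_k|_\infty$. Therefore $h\ge0$, $|h|_1\le C$ and $|h|_\infty\le C\delta$. By (d),
$$E\sup_{f\in L}|\langle h(f),V\rangle|\le C\delta \tag{3}$$
for every centered subgaussian vector $V$ with bounded subgaussian constant. Since $\nabla\bar h=E(h(f)(Sx')^{\mathsf T}\mid x)$, it follows that
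$$|\operatorname{tr}(B\nabla\bar h(x))|\le C\delta\|B\|_{op}\quad\text{for every matrix }B. \tag{4}$$

Fix $x$ and a matrix $M$ with $\|M\|_{op}\le3$, and let $\rho_i$ be the Euclidean length of its $i$th row. We have $\nabla m=E_S(HS)$, where $H=E_{x'}(fx'^{\mathsf T})$ is the Hessian of $E_{x'}\varphi_S(\cdot+x')$ at $Sx$. Because $H$ is *symmetric*, it also equals $E_{x'}(x'f^{\mathsf T})$. Thus
$$\operatorname{tr}(M\nabla m)=E(\langle f,SMx'\rangle\mid x).$$

For a fixed vector $u$ and $B=\operatorname{diag}(u)M$,
$$Ee^{\lambda\langle u,SMx'\rangle}\le Ee^{\lambda^2|Bx'|_2^2/2}\le e^{\lambda^2|u\rho|_2^2}\qquad\text{when }|\lambda|\le 1/(6|u|_\infty).$$
So (d) gives $|\langle u_k,SMx'\rangle|\le\Lambda(2^{k/2}|u_k\rho|_2+2^k|u_k|_\infty)$ for all links. By Cauchy–Schwarz, $\sum_k2^{k/2}|u_k\rho|_2\le C\langle h(f),\rho^2\rangle^{1/2}$. Passing to the net costs at most $3\delta$ in expectation. A second use of Cauchy–Schwarz yields
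$$\operatorname{tr}(M\nabla m(x))\le C\langle\bar h(x),\rho^2\rangle^{1/2}+C\delta. \tag{5}$$
As $x$ was fixed, $M$ may depend on $x$ in any way.

*Step 2.* Put $\eta=\delta^{1/6}$ and $s_i(x)=\eta(\bar h_i(x)+\delta/N)$. Then $\eta\delta/N\le s_i\le C\delta$ and $\sum_i s_i\le C\eta$.

Choose a smooth $\omega\ge0$, supported in $[1/2,2]$, with $\sum_{j\in\mathbf Z}\omega(2^jv)^2=1$ for $v>0$. Set $\omega_j=(\omega(2^js_i))_{i\le N}$. Only the finitely many $j$ with $\eta\delta/(2N)\le2^{-j}\le C\delta$ matter, and all sums over $j$ are restricted to them.

By (a), choose sets $T_k$ with $\sum_k2^k\operatorname{dist}_\infty(y,T_k)\le C\delta$ for all $y\in L$. Given $y\in L$, let $k(j)$ be the least $k$ with $\operatorname{dist}_\infty(y,T_k)\le\eta2^{-j}$. If $k(j)=k\ge1$, then $2^{-j}<\operatorname{dist}_\infty(y,T_{k-1})/\eta$. Summing geometric series gives
$$\sum_j2^{-j}2^{k(j)}\le C\delta/\eta. \tag{6}$$
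The numbers $k(j)$ have a bound $k_*$ independent of $y$ and $j$. Fix a probability $\nu$ on $\bigcup_{k\le k_*}T_k$ with $\log(1/\nu_a)\le C2^k$ for $a\in T_k$.

Regard $\mathbf C$ as a Euclidean plane, with $a\cdot b=\operatorname{Re}(a\bar b)$. Wrap each coordinate around the unit circle:
$$\psi_j(y)=\big(\exp(\sqrt{-1}\,2^jy_i)\big)_{i\le N}.$$
For given $(y,s)$, let $\mu$ be the unique probability minimizing
$$\frac12\Big|\omega_j\Big(\psi_j(y)-\sum_a\mu_a\psi_j(a)\Big)\Big|_2^2+\eta^{-2}\sum_a\mu_a\log\frac{\mu_a}{\nu_a}.$$
Put $\hat\psi_j=\sum_a\mu_a\psi_j(a)$ and $r_j=\psi_j(y)-\hat\psi_j$.

Comparison with a point mass in $T_{k(j)}$ gives $|\omega_jr_j|_2^2\le\eta^2|\omega_j|_2^2+C\eta^{-2}2^{k(j)}$. Also $\sum_j2^{-j}|\omega_j|_2^2\le2\sum_is_i$. At $(y,s)=(m(x),s(x))$, (6) therefore implies
$$\sum_j2^{-j}|\omega_jr_j|_2^2\le C\eta^3+C\delta\eta^{-3}\le C\eta^3. \tag{7}$$

The minimizer satisfies $\mu_a\propto\nu_a\exp(\eta^2\langle\omega_j^2r_j,\psi_j(a)\rangle)$. Let $\Sigma_j$ be the covariance of $\psi_j(a)$ under $\mu$. Since $I+\eta^2\Sigma_j\omega_j^2$ is invertible, the implicit function theorem shows that $\hat\psi_j$ is smooth in $(y,s)$, with $d\hat\psi_j=\eta^2\Sigma_j\,d(\omega_j^2r_j)$. Writing $\Theta_j=\eta^2\omega_j\Sigma_j\omega_j$ and $\Pi_j=\Theta_j(I+\Theta_j)^{-1}$, we obtain
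$$\omega_j\,d\hat\psi_j=\Pi_j(\omega_j\,d\psi_j+2r_j\,d\omega_j). \tag{8}$$

Let $Q_j:\mathbf R^N\to\mathbf C^N$ be the isometry $v\mapsto\sqrt{-1}\,\psi_j(y)v$, so that $d\psi_j=2^jQ_j\,dy$. Define
$$z(y,s)=-\sum_j2^{-j}\omega_j^2\,Q_j^*\hat\psi_j .$$
Then $|z_i|\le2s_i$. Using (8) and $(dQ_j^*)\hat\psi_j=-2^j(1-\psi_j\cdot r_j)\,dy$, we find
$$dz=(I-D-K)\,dy+B\,ds, \tag{9}$$
where
$$D=\operatorname{diag}\Big(\sum_j\omega_j^2\,(\psi_j\cdot r_j)\Big),\qquad K=\sum_j\omega_jQ_j^*\Pi_jQ_j\omega_j,$$
$$B\,ds=-\sum_j2^{1-j}\omega_j\big[(Q_j^*\hat\psi_j)\,d\omega_j+Q_j^*\Pi_j(r_j\,d\omega_j)\big].$$

*Step 3.* We estimate the three matrices.

We have $|r_j|_\infty\le2$ and $\sum_j|2^{-j}d\omega_j|_2^2\le C|ds|_2^2$. Also $|\sum_j\omega_jv_j|_2^2\le\sum_j|v_j|_2^2$ for any vectors $v_j$. Hence $\|B\|_{op}\le C$.

Next, $0\le K\le I$. Since $\Pi_j\le\Theta_j$ and the coordinates of $\psi_j(a)$ have modulus one, $K_{ii}\le\eta^2$. As $K^2\le K$, every row of $K$ has length at most $\eta$.

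Finally, $\|D\|_{op}\le2$ and $D_{ii}^2\le\sum_j\omega_{j,i}^2|r_{j,i}|^2$. By (7),
$$\sum_i\bar h_iD_{ii}^2\le2\eta^{-1}\sum_j2^{-j}|\omega_jr_j|_2^2\le C\eta^2 .$$
Thus (5) applies to $M=D+K$ and gives $\operatorname{tr}(M\nabla m)\le C\eta$.

Integrate the field $x\mapsto z(m(x),s(x))$ by parts. By (9),
$$E\operatorname{tr}\nabla m=E\operatorname{tr}(M\nabla m)-\eta E\operatorname{tr}(B\nabla\bar h)+E\langle x,z\rangle .$$
The second term is at most $C\delta$ by (4). The third is at most $2E\sum_i|x_i|s_i(x)\le C\eta$, by $|\bar h|_1\le C$ and (3) with $V_i=|x_i|-E|x_i|$. ∎

**Lemma 2** Let $T=-T\subset\mathbf R^N$ be countable, with convex closure $L$. Suppose $\gamma_2(L)\le A$ and $\gamma_1(L)\le\delta A$, where $0<\delta\le1$. If $J$ is a $\frac12$-sample of $[N]$, then, for processes indexed by $T$,
$$E_JW\big(\sqrt2\langle g_J,\cdot\rangle,\langle g,\cdot\rangle\big)\le CA\delta^{1/6}.$$

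**Proof** Take $A=1$ and define $S$ by $I+S=2\operatorname{diag}(1_J)$. For each $S$ choose a nearly optimal test function, with the sign that makes the difference of expectations nonnegative. It induces a function $\varphi_S$ on $\mathbf R^N$ that is 1-Lipschitz for the seminorm $\sup_{t\in L}\langle\cdot,t\rangle$. After mollification it is smooth with gradient in $L$.

For $0\le\tau<1$ put $\kappa^2=(1-\tau)/2$ and $x_\tau=\kappa(x+x')+y$, where $y\sim N(0,\tau(I+S))$ is independent of $x,x'$. Given $S$, we have $x_\tau\sim N(0,I+\tau S)$. Hence
$$\frac d{d\tau}E\varphi_S(x_\tau)=\frac12E\operatorname{tr}(S\nabla^2\varphi_S(x_\tau))=\frac1{2\kappa}E\langle Sx,\nabla\varphi_S(x_\tau)\rangle .$$
Lemma 1, applied to $\kappa^{-1}E_y\varphi_S(\kappa\,\cdot+y)$, bounds this by $C\delta^{1/6}/\kappa$. Integrate over $\tau$. ∎

We now return to the sample and assume Conditions 1 and 2. Decreasing $\beta$, assume $\beta r\le1$, and fix $q>\max(2,1/\beta)$. Write $Z_I^\zeta=\sum_{i\in I}\zeta_it_i$, $Z_I=Z_I^g$ and $Z=Z_{[n]}$. The notation $U_n\approx V_n$ means $EW(U_n|\boldsymbol X,V_n|\boldsymbol X)\to0$.

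**Lemma 3** If $|I|\le n$ and $(\zeta_i)$ is independent of $\boldsymbol X$, then
$$(E\|Z_I^\zeta\|^r)^{1/r}\le C(|I|/n)^\beta\max_i\|\zeta_i\|_q .$$

**Proof** Write $\zeta_i=\int_0^\infty(1_{\zeta_i>u}-1_{\zeta_i<-u})\,du$. By Minkowski's inequality, Condition 2 given $\zeta$, and Jensen's inequality, the left side is at most
$$2C_0\int_0^\infty\Big(n^{-1}\sum_{i\in I}\Pr\{|\zeta_i|>u\}\Big)^\beta du .$$
Now use Markov's inequality and $q\beta>1$. ∎

All the random distances below are therefore bounded in $L^r$, so convergence in probability and in mean are equivalent for them. Recall also that $W$ is homogeneous, is convex under mixtures, and does not increase when the same independent process is added to both arguments.

**Lemma 4** Suppose that, for some i.i.d. multipliers $\xi_i$, $Z_I^\xi\approx Z_{I'}^\xi$ for disjoint sets $I,I'$ of size $n$. Then:

1) $Z_{I_n}\approx\sqrt c\,Z$ whenever $|I_n|/n\to c<\infty$.

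2) $EW(Z_{[n]}^\zeta|\boldsymbol X,G_n)\to0$ for all i.i.d. multipliers $\zeta_i$.

Part 1) holds for every deterministic sequence. It therefore also holds, with laws conditional on $I_n$ as well, for random sets of size $O(n)$ that are independent of $\boldsymbol X$ and satisfy $|I_n|/n\to c$ in probability.

**Proof** 1) Comparison with a third set shows that the hypothesis holds for any two sets of size $n$. Let $|I|=|I'|\le n$, and choose $H$ disjoint from both with $|H|=n-|I|$. Then $Z_H^\xi+Z_I^\xi\approx Z_H^\xi+Z_{I'}^\xi$. Take $m$ independent copies $\xi^l$ of the multiplier sequence and exchange one term at a time:
$$Z_H^\xi+\sum_{l\le m}Z_I^{\xi^l}\approx Z_H^\xi+\sum_{l\le m}Z_{I'}^{\xi^l}.$$
Divide by $\sqrt m$. By the central limit theorem and convergence of moments, $m^{-1/2}\sum_l\xi_i^l$ can be coupled with $g_i$ with $L^q$ error tending to zero. Let $n\to\infty$ and then $m\to\infty$. Lemma 3 gives $Z_I\approx Z_{I'}$.

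Now let $I_0$ have size $\lfloor n/M\rfloor$. A union $I$ of $k$ disjoint sets of that size satisfies $Z_I\approx\sqrt kZ_{I_0}$. In particular $Z\approx\sqrt MZ_{I_0}$. For large $n$, the set $I_n$ differs from such a union with $k=\lfloor cM\rfloor$ in at most $2n/M$ indices. By Lemma 3 these cost at most $CM^{-\beta}$. Let $M\to\infty$.

2) We first show that, for each integer $M$ and i.i.d. centered $\zeta_i\in L^q$,
$$Z_{[Mn]}^\zeta\approx(ME\zeta_1^2)^{1/2}Z. \tag{10}$$
Realize $\zeta_1$ as a function of a Brownian motion. By Itô's representation and the Burkholder–Davis–Gundy inequality, it is an $L^q$ limit of finite sums $\sum_l\sigma_lg^l$. Here the $g^l$ are independent standard normal variables, and $\sigma_l$ is a finitely valued function of $g^1,\dots,g^{l-1}$. By Lemma 3 it suffices to treat such sums.

Condition on all the normal variables before the last step. The level sets of the last coefficient split $[Mn]$ into finitely many sets whose proportions converge. By part 1), the last step can be replaced by an independent copy of $(ME\sigma_l^2)^{1/2}Z$. Repeating this backwards proves (10).

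Let $J$ be a $1/M$-sample of $[Mn]$ and put $\zeta_i=1_J(i)-1/M$. Then
$$\sum_{i\in J}t_i=Z_{[Mn]}^\zeta+M^{-1}\sum_{i\le Mn}t_i .$$
By Condition 2, the unconditional law of the left side is within $o(1)$ of that of $G_n$. By symmetrization and part 1), the last term has expected norm at most $CM^{-1}E\|Z_{[Mn]}\|\le CM^{-1/2}+o(1)$. By (10) and part 1), $Z_{[Mn]}^\zeta\approx\sqrt{1-1/M}\,Z_I$ for $I=\{Mn+1,\dots,Mn+n\}$.

Average over $X_1,\dots,X_{Mn}$, keeping $(X_i)_{i\in I}$ fixed. Convexity of $W$ gives
$$EW(Z_I|\boldsymbol X,G_n)\le CM^{-1/2}+o(1).$$
The left side equals $EW(Z|\boldsymbol X,G_n)$. Let $M\to\infty$, and then use (10) with $M=1$. ∎

The next two lemmas serve the converse. For processes on the same countable set, write $U\preceq_\kappa V$ if $E\sup(U-b)\le E\sup(V-b)+\kappa$ for all bounded $b$. This relation is preserved by adding an independent process with integrable norm to both sides. Given partitions of $T$, say that $s\ne t$ *split at $k$* if $k$ is the last level at which they share a cell.

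**Lemma 5** Let $U,V$ be centered Gaussian processes on a subset of $T$. Let $e_k\ge0$ be functions with $\sup_t\sum_k2^{k/2}e_k(t)\le\kappa$. Suppose that, whenever $s,t$ split at $k$,
$$E(U_s-U_t)^2\le E(V_s-V_t)^2+(e_k(s)+e_k(t))^2 .$$
Then $U\preceq_{C\kappa}V$.

**Proof** Attach independent standard normal variables to the cells of all levels, independently of $V$. Put $V'_t=\sqrt2\sum_ke_k(t)g_{A_{k+1}(t)}$. The increments of $V+V'$ dominate those of $U$, and $E\sup V'\le C\kappa$ by (d). Apply (c). ∎

**Lemma 6** For every $\varepsilon>0$ there are $\delta>0$ and $M_0$ with the following property. Let $T=-T\subset\mathbf R^N$ be countable, with $0\in T$ and $\gamma_2(T)\le1$. Suppose that for every integer $M\le M_0$, a $1/M$-sample $J$ satisfies
$$E_JW\big(\sqrt M\langle g_J,\cdot\rangle,\langle g,\cdot\rangle\big)\le\delta. \tag{11}$$
Then there are countable sets $T',T''$ containing 0 such that
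$$T\subset T'+T'',\quad T'\subset T-T'',\quad T''\subset T-T',\quad\gamma_2(T')\le\varepsilon,\quad\gamma_1(T'')\le\varepsilon .$$

**Proof** Let $R\ge4$ be a large power of 2, and put $\delta=R^{-1/8}$ and $M_0=4^{2R}$. Take links as in (2) and write $\alpha_l=|u_l|_2$.

*Step 1: splitting the links.* For each of the $R$ values $\theta\in\{2^{-R-1},\dots,2^{-2R}\}$, write $u_l=p_l+q_l$, where $p_l$ keeps the coordinates whose modulus exceeds $\theta2^{-l/2}\alpha_l$. Put $v_l=\theta|p_l|_1$. A geometric series in each coordinate gives $\sum_\theta v_l\le2\cdot2^{l/2}\alpha_l$. Hence the sets
$$T^\theta=\Big\{t\in T:\sum_lv_l(t)\le C/R\Big\}$$
cover $T$, and each contains 0.

Fix $\theta$ and work on $T^\theta$. Put $p=\sum_lp_l$ and $q=\sum_lq_l$. Then $t=p(t)+q(t)$, $p(0)=q(0)=0$, and
$$|p(t)|_1\le\frac C{R\theta},\qquad E\sup\langle g,q\rangle\le C,\qquad\gamma_1(q(T^\theta))\le C\theta. \tag{12}$$
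The second bound follows from (d). The third follows from (a), with the partial sums of $q$ as approximating sets.

*Step 2: $p$ and $q$ are nearly orthogonal.* If $s,t$ split at $k$, their links agree up to level $k$. For $l,l'>k$ and any two points $t,t'$,
$$|\langle p_l(t),q_{l'}(t')\rangle|\le\min\big(2^{-k/2}v_l(t),\alpha_l(t)\big)\alpha_{l'}(t')\le2^{-k/4}\sqrt{v_l(t)\alpha_l(t)}\,\alpha_{l'}(t').$$
Thus $2|\langle p(s)-p(t),q(s)-q(t)\rangle|\le(e_k(s)+e_k(t))^2$, where
$$e_k=R^{1/4}2^{-k/4}\sum_{l>k}\sqrt{v_l\alpha_l}+R^{-1/4}\sum_{l>k}\alpha_l .$$
By Cauchy–Schwarz, $\sum_k2^{k/2}e_k\le CR^{-1/4}$. Lemma 5 gives
$$\langle g,q\rangle+\langle g',p\rangle\preceq_{C\delta}\langle g,t\rangle. \tag{13}$$

*Step 3: sampling does not enlarge $q$.* Let $M=1/(R\theta^2)$, which is an integer. Let $J$ be a $1/M$-sample and $w=M1_J$. Apply Bernstein's inequality and (d) to pairs of links, using a prime for the second link. For $l'\le l$,
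$$|\langle w-1,q_lq'_{l'}\rangle|\le\Lambda\big(\theta\sqrt M+\theta^2M2^{(l-l')/2}\big)\alpha_l\alpha'_{l'}\le2\Lambda R^{-1/2}2^{(l-l')/2}\alpha_l\alpha'_{l'} .$$
Taking the two links equal shows that $\langle w,q_l^2\rangle\le C\Lambda\alpha_l^2$. By Cauchy–Schwarz, the left side above is therefore also at most $C\Lambda\alpha_l\alpha'_{l'}$. The geometric mean of the two bounds is $C\Lambda R^{-1/4}2^{|l-l'|/4}\alpha_l\alpha'_{l'}$.

Given $J$, Lemma 5 now applies with $e_k=C\sqrt\Lambda R^{-1/8}\sum_{l>k}2^{(l-k)/4}\alpha_l$. Averaging over $J$,
$$\sqrt M\langle g_J,q\rangle\preceq_{C\delta}\langle g,q\rangle. \tag{14}$$

*Step 4: sampling removes $p$.* Define $K$ by $\Pr\{|g_1|>K\}=1/R$, so that $1\le K\le C\sqrt{\log R}$. Put $\tilde g_i=g_i1_{|g_i|\le K}$.

The set $J'=\{i\in J:|g_i|>K\}$ is a $1/(MR)$-sample, and $MR\le M_0$. Given $|g_i|>K$, the variable $|g_i|$ is stochastically smaller than $K+|g_i'|$. The contraction principle and (11) give
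$$\sqrt ME\sup_T|\langle(g-\tilde g)_J,t\rangle|\le CK\sqrt M\,E\sup_T\langle g'_{J'},t\rangle\le CKR^{-1/2}\le C\delta. \tag{15}$$

Given $b$, put $b^J(t)=b(t)+K\sqrt M\,|p(t)1_J|_1$. By (12), $E_Jb^J\le b+CKR^{-1/2}$. Use Jensen's inequality, then (11) and (15), and then the definition of $b^J$:
$$\begin{aligned}E\sup(\langle g,t\rangle-b)&\le E\sup(\langle g,t\rangle-b^J)+C\delta\\&\le E\sup(\sqrt M\langle\tilde g_J,t\rangle-b^J)+C\delta\\&\le E\sup(\sqrt M\langle\tilde g_J,q\rangle-b)+C\delta .\end{aligned}$$
The second line uses that (11) allows the test function to depend on $J$. Since $\tilde g=E(g\mid\tilde g)$, Jensen's inequality lets us replace $\tilde g$ by $g$ in the last line. With (13) and (14), we obtain
$$\langle g,q\rangle+\langle g',p\rangle\preceq_{C\delta}\langle g,q\rangle .$$

*Step 5.* Iterate the last relation $m$ times, with independent copies of $g'$. This gives $\langle g,q\rangle+\sqrt m\langle g',p\rangle\preceq_{Cm\delta}\langle g,q\rangle$. With $b=0$, Jensen's inequality and (12) yield $\sqrt mE\sup\langle g',p\rangle\le C+Cm\delta$. Choosing $m=\lceil1/\delta\rceil$, we get $E\sup\langle g',p\rangle\le C\sqrt\delta$. Since $p(0)=0$, also $\sup|p|_2\le C\sqrt\delta$.

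Let $T'=\bigcup_\theta p(T^\theta)$ and $T''=\bigcup_\theta q(T^\theta)$, each set being formed with its own $\theta$. Gaussian concentration and (b) give $\gamma_2(T')\le C\sqrt{\delta\log R}$. The set $T''$ lies in the Minkowski sum of the $R$ sets $q(T^\theta)$. Applying (a) in $\log_2R$ rounds of pairing, and using (12), gives $\gamma_1(T'')\le R^C2^{-R}$. Take $R$ large. ∎

**Proof of Theorem 1** Replace $\mathscr F$ by its rational absolutely convex combinations. All the processes are linear in $f$, so their norms and distances are unchanged. The set $T_{(N)}=\{(t_if)_{i\le N}:f\in\mathscr F\}$ is then countable and symmetric, contains 0, and has convex closure.

By Lemma 3 and (b), $\gamma_2(T_{(N)})=O_P(1)$ for $N=n$ and $N=2n$. Centering at $P_nf$ instead of $Pf$ adds a constant vector with entries of modulus at most $\|G_n\|/n$. By (a), statement 1) is therefore equivalent to $\gamma_1(T_{(n)})=o_P(1)$.

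The weights sum to zero, so $D_n=\sum_iw_{ni}t_i$. Lemma 3 gives $D_n\approx Z_{[n]}^\xi$. Truncating test functions shows that, for $K\ge1$,
$$d_{BL}(U,V)\le W(U,V)\le Kd_{BL}(U,V)+E(\|U\|-K)_++E(\|V\|-K)_+ .$$
By the $L^r$ bounds, we may replace $d_{BL}$ by $W$ in 2) and 3).

*1) implies 2).* The set $T_{(2n)}$ lies in the product of two copies of $T_{(n)}$, so $\gamma_1(T_{(2n)})=o_P(1)$. Let $J$ be a $\frac12$-sample of $[2n]$. Lemma 2, applied to $J$ and to its complement, gives $Z_J\approx Z_{J^c}$ with laws conditional on $J$.

Move $\big||J|-n\big|$ indices from the larger set to the smaller. By Lemma 3 this costs $o(1)$. The resulting sets are disjoint, of size $n$, and independent of $\boldsymbol X$. So the hypothesis of Lemma 4 holds for Gaussian multipliers, and part 2) of that lemma gives $EW(D_n|\boldsymbol X,G_n)\to0$. For $B_n$, take $Z$ at a fixed sample for which $W(Z|\boldsymbol X,G_n)$ does not exceed its mean.

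*2) implies 3)* by the triangle inequality.

*3) implies 1).* Statement 3) gives the hypothesis of Lemma 4. By part 1) of that lemma, for each fixed $M$ the left side of (11), for $T=T_{(n)}$, tends to zero in probability. Fix $A$ and $\varepsilon\in(0,1)$. On $\{\gamma_2(T)\le A\}$, outside an event of probability $o(1)$, Lemma 6 applies to $T/A$. It yields sets with $\gamma_2(T')\le A\varepsilon$ and $\gamma_1(T'')\le A\varepsilon$. By (a), $\gamma_2(T'')\le CA$.

Let $Y$ be as in (b). For $K\ge1$ put $Y_i^K=Y_i1_{|Y_i|>K}$ and $\sigma_K^2=E[(Y_1^K)^2e^{|Y_1|/2}]$. Then $Ee^{\lambda Y_1^K}\le e^{\lambda^2\sigma_K^2}$ for $|\lambda|\le\frac12$. By (2) and (d),
$$E_Y\sup_{T''}|\langle Y^K,t\rangle|\le CA(\sigma_K+\varepsilon),\qquad E_Y\sup_{T'}\langle Y-Y^K,t\rangle\le CKA\varepsilon .$$
Use (b) for $T'\subset T-T''$, and then (a) for $T\subset T'+T''$:
$$\gamma_1(T)\le CA(K\varepsilon+\sigma_K)+CE_Y\sup_T|\langle Y^K,t\rangle| .$$
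By Lemma 3 the last term has mean at most $C\|Y_1^K\|_q$. This bound and $\sigma_K$ both vanish as $K\to\infty$. Choose $A$ large, then $K$ large, then $\varepsilon$ small. This proves $\gamma_1(T_{(n)})=o_P(1)$. ∎

**Proof of Theorem 2** Both classes are uniformly bounded. By (a), we may ignore centering and bounded additive constants when testing whether $\Gamma_n=o_P(a_n)$.

1) The subgaussian maximal inequality gives Condition 2 with $r=2$ and $\beta=\frac12$. Let $L\subset\mathbf R^n$ be the absolutely convex hull of the $p$ columns of the data matrix. Let $\epsilon_k$ be the least radius of $2^{k-1}$ cubes covering $L$.

For $v\ge2$ the columns have $\ell_v$ norm $n^{1/v}$, and $\ell_v$ has type 2 constant at most $C\sqrt v$. The Maurey–Carl inequality [18] covers $L$ by $2^{k-1}$ balls of $\ell_v$ of radius $C\sqrt v\,n^{1/v}(k^{-1}\log(2+p/k))^{1/2}$. For $k\le n$, Schütt's estimate [19] covers the unit ball of $\ell_v^n$ by $2^{k-1}$ cubes of radius $C(k^{-1}\log(2+n/k))^{1/v}$. With $v=2+\log(n/k)$,
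$$\epsilon_{2k}\le C\big(k^{-1}\log(2+p/k)\log(2+n/k)\big)^{1/2}.$$
Subdividing cubes gives $\epsilon_{2n+k}\le C2^{-k/n}\epsilon_{2n}$. Also $\epsilon_k\le C2^{-k/p}$, because $\dim L\le p$. By (1),
$$\gamma_1(L)\le C\sum_k\epsilon_k\le C\min\Big(p,\sqrt{n\log(2+p/n)}\Big).$$
This is $o(a_n)$ if $\limsup\log p/\log n\le1$.

Otherwise $p\ge n^{1+c}$ along a subsequence, for some $c>0$. By Litvak et al. [20], with probability tending to one $L$ then contains $c'(B_\infty^n\cap\sqrt{\log(p/n)}\,B_2^n)$, where $B_\infty^n$ and $B_2^n$ are the unit balls. So $L$ contains a cube of radius $c'\sqrt{n^{-1}\log(p/n)}$, and (1) gives $\gamma_1(L)\ge c''a_n$.

2) The bounds $mE\|P_m-P\|\le Ca_m$ are classical [21, 22], and $\operatorname{Var}(m\|P_m-P\|)\le Cm$ by the Efron–Stein inequality. Since $a_m/\sqrt m$ is nondecreasing, Condition 2 holds with $r=2$ and $\beta=\frac12$.

The Lipschitz ball is absolutely convex and has uniform entropy at most $Cu^{-d}$ [16, Section 2.7]. For $u<n^{-1/d}$, subdividing cubes bounds its entropy on the sample by $Cn\log(3n^{-1/d}/u)$. By (1), $\Gamma_n=O(\log n)$ for $d=1$ and $\Gamma_n=O(\sqrt n)$ for $d=2$. Both are $o(a_n)$.

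Let $d\ge3$ and take $c$ small. By Markov's inequality, with probability at least $\frac12$ there are at least $n/2$ sample points at mutual distances at least $cn^{-1/d}$. Every choice of values $\pm cn^{-1/d}/2$ at these points extends to a 1-Lipschitz function. On this event, (1) gives $\Gamma_n\ge c'n^{1-1/d}=c'a_n$ for large $n$. Theorem 1 completes the proof. ∎
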